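# Worst-Case Storage of Near-Optimal Probabilistic Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Ohta's approximation scheme for probabilistic decision trees treats the cost $W+\rho D$, where $W$ is the expected number of tests and $D$ is the expected loss. He asked whether the computing time can be made polynomial in $\rho$ and in the reciprocal of the relative error. This paper gives a negative answer, with no complexity assumption, for all algorithms that output a tree or a decision diagram. The diagram may share nodes and repeat tests. The tests are binary and conditionally independent, and a repeated test returns its earlier outcome. For every $\delta>0$ there is a constant $c$ such that, for $\alpha>1$ and $\rho\ge c\alpha^{1+\delta}$, some table of size polynomial in $\rho$ forces every diagram within a factor $\alpha$ of the optimum to have more than $2^{\rho/(c\alpha^{1+\delta})}$ nodes. A tree with $2^{1+\rho/(\alpha-1)}$ nodes always suffices, so the exponent is nearly optimal. A related result holds at every fixed noise level. For each fixed integer $\kappa\ge2$ and $0<\delta<1$, there are tables with at most $T^\kappa$ tests and polynomially many states in which $T$ tests identify the state with probability $1-o(1)$. On these tables, a procedure with $T^{1-\delta}$ bits of memory succeeds within $T^{\kappa-\delta}$ tests with probability only $o(1)$.

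**key words:** *decision tree, decision diagram, statistical decision problem, approximation algorithm, time-space trade-off, branching program*

## 1. Introduction

A decision tree for recognition or diagnosis is designed once, stored, and consulted many times. Its merit is that only a few of the available tests are executed on each occasion. When the outcomes are noisy, as in character recognition[1], one state can lead to many leaves. Storage then becomes a concern along with time and loss.

Ohta[2] studied the cost $W+\rho D$, where $W$ is the expected number of tests and $D\le1$ is the expected loss. He showed that a single leaf is within a factor $\rho$ of the optimum. He also showed that a tree of height $O(\rho\log(\rho/\varepsilon))$ is within a factor $1+\varepsilon$, and that it can be found in polynomial time for fixed $\rho$ and $\varepsilon$. He closed by asking for an algorithm that is polynomial in $\rho$ and $1/\varepsilon$ as well.

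Behind this lies the question of whether a near-optimal decision process of manageable size exists at all. Trees are too narrow a class for this question. A majority vote needs an exponentially large tree, but it becomes small when equivalent nodes are merged. The merged structures are called decision diagrams or branching programs[3], and they have been used for sequential testing and Bayesian classification[4]–[6]. A diagram can save further storage by forgetting an outcome and executing the test again later.

For deterministic tests, storage is no obstacle, because an optimal tree needs at most one leaf per state. For identifying one of $K$ states, a ratio $O(\log K)$ is attainable in polynomial time[7], and this order is best possible unless P = NP[8]. Such hardness already speaks against a fully polynomial scheme. However, it is conditional, it concerns only the search for a tree, and it stops at a logarithmic ratio. For noisy tests, guarantees are known for several greedy rules under various objectives[9]–[11]. These rules keep the past outcomes or the posterior probabilities while they run, so they do not directly give small diagrams. Exponential lower bounds are known for representing threshold functions exactly by diagrams with a fixed test order[12]. The memory lower bounds of Refs. (13) and (14) concern learners that cannot choose or revisit their samples.

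This paper proves two lower bounds for diagrams with no restriction on the order or repetition of tests. Both hold under the assumptions of Ref. (2), with binary tests, a uniform prior, and the Hamming loss.

Theorem 1 nearly determines the worst-case storage needed for approximation ratio $\alpha$. For $\alpha\ge2$ and $\rho\ge c\alpha^{1+\delta}$, the logarithm of the required number of nodes lies between $\rho/(c\alpha^{1+\delta})$ and $1+2\rho/\alpha$. Here $\delta>0$ is arbitrary, $c$ depends only on $\delta$, and the tables have size polynomial in $\rho$. Consequently, diagrams of polynomial size cannot guarantee even the ratio $\rho^{1-\delta}$, although a single leaf guarantees $\rho$.

Theorem 2 shows that a shortage of memory can remove almost all the benefit of sequential testing, at any fixed noise level. There are tables of size polynomial in $T$, with at most $T^\kappa$ tests, for which a tree needs only $T$ tests. With $T^{1-\delta}$ bits of memory, more than $T^{\kappa-\delta}$ tests are needed. The integer $\kappa\ge2$ is any constant. With tables of quasi-polynomial size, it can grow in proportion to $\log\log T$.

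The proofs build on earlier work on time-space trade-offs. Cutting a computation into segments and taking a union bound over their starting nodes is the method of Borodin and Cook[15]. The closest results are those of Dinur[16] and of Hao, Huang and Liu[17], who force a problem with a short answer to produce many intermediate results as queries; see also Ref. (18). The gaps in Ref. (17) are fixed polynomials, such as $T$ against roughly $T^{5/4}$ in the classical case. Its authors suggest further nesting as a possible way to larger gaps. Nested segments also appear in Blanchard's bounds for convex feasibility[19].

Large gaps are known for graph pebbling[20], which can be transferred to random oracles through addresses that are hard to guess[21]. That device is used below. In pebbling constructions, however, the answer depends on the oracle values along the whole graph. The difficulty here is to obtain an arbitrary polynomial gap from conditionally independent tests and only polynomially many states.

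Section 2 gives the definitions and the upper bound. Section 3 constructs and analyzes the tables, and Sect. 4 derives the two theorems. Section 5 records three settings in which compact diagrams do exist.

## 2. Preliminaries

The notation follows Ref. (2). An unknown state $u$ is drawn from $K$ states with prior probability $Q(u)$. There are $N$ tests, and test $t$ gives outcome $x\in\{0,1\}$ with probability $P_t(x|u)$. These data form a probabilistic decision table. The $KN$ numbers $P_t(1|u)$ are called its *entries*. After some tests an action is taken, and a loss is incurred.

**Assumption 1:** Given the state, distinct tests have independent outcomes.

**Assumption 2:** Each test has a single outcome, which is returned whenever that test is executed.

**Assumption 3:** All losses lie in $[0,1]$.

The lower bounds use a uniform prior and the Hamming loss. That is, the action is a guess of the state, and the expected loss is the error probability.

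**Definition:** A *decision diagram* is a finite directed acyclic graph with a start node. Each internal node has a test and one outgoing edge for each outcome. Each leaf has an action. A test may occur several times on a path, and every execution is counted. For fixed outcomes, the *walk of length $\tau$ from a node $v$* follows the diagram from $v$ until it has executed $\tau$ tests or reached a leaf. (end of definition)

For a weight $\rho>1$, the cost of a diagram is

$$C=W+\rho D, \tag{1}$$

where $W$ is the expected number of executions and $D$ is the expected loss. Unfolding a diagram gives a tree of equal cost. Hence the optimal tree cost $C_{\rm opt}$ is also the optimal diagram cost. A diagram is *$\alpha$-approximate* if $C\le\alpha C_{\rm opt}$.

The upper bound is a simple variant of the truncation argument in Ref. (2).

**Characteristic 1:** For $\alpha>1$, every table has an $\alpha$-approximate tree with at most $2^{1+\rho/(\alpha-1)}$ nodes.

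**Proof:** Cut an optimal tree at depth $h=\lfloor\rho/(\alpha-1)\rfloor$, and label the new leaves arbitrarily. By Markov's inequality, the optimal tree executes more than $h$ tests with probability at most $C_{\rm opt}/(h+1)$. The cost therefore grows by at most $\rho C_{\rm opt}/(h+1)\le(\alpha-1)C_{\rm opt}$. □

Two standard tail bounds are used[22],[23].

**Characteristic 2:**

(a) If $Z$ is a sum of independent indicator variables and $\theta\ge6\,{\rm E}Z$, then $\Pr(Z\ge\theta)\le2^{-\theta}$.

(b) Suppose that $w$ independent bits each equal 1 with probability $p$, and let $p'\ne p$. Their frequency of 1's is strictly nearer to $p$ than to $p'$, except with probability at most $\exp(-w(p-p')^2/2)$.

Throughout, $\log$ has base 2, $[m]=\{1,\dots,m\}$, and $\mathbb Z_d$ is the additive group of integers modulo $d$.

## 3. Characteristics for Storage Bounds

The idea of the construction is as follows. Noise creates lists of plausible partial descriptions of the state. Two lists are combined to form candidates, and tests reduce the candidates to a new list of about the same length. This is repeated along a binary tree. A procedure that stores the lists does about the same work at each combination.

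In a short time, a small diagram can find only a small fraction of each list. It then reaches only about the square of that fraction of the candidates. It is therefore slowed at each combination, and these factors multiply along the levels.

### 3.1 Construction of the Table

Let $g\ge2$, $r$ and $s$ be positive integers, and put

$$d=r^{10},\quad m=2r^5s,\quad \ell=10g-12,\quad n=2^{\ell+1}-2,\quad f=n(g+1). \tag{2}$$

Two more positive integers $w$ and $w'$ will specify numbers of tests. Throughout this section it is assumed that

$$s\ge r\ge16^f\max(w,w'). \tag{3}$$

In particular, $r\ge30$.

**Lemma 1:** There is a map $\varphi:[m]\times\mathbb Z_d\to[m]$ with the following property. For all $J_0,J_1\subseteq[m]$ of size at most $2s$, fewer than $6m$ pairs $(j,k)$ satisfy $j\in J_0$ and $\varphi(j,k)\in J_1$.

**Proof:** Choose the values of $\varphi$ independently and uniformly. For fixed $J_0$ and $J_1$, the expected number of such pairs is at most $4s^2d/m=m$. By Characteristic 2(a), the property fails for these sets with probability at most $2^{-6m}$. There are at most $4^m$ choices of the sets. □

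Fix such a map.

*Positions and cells.* A *position* is a binary string $\sigma$ of length at most $\ell$. Its *level* is $\ell-|\sigma|$. If the level is positive, its children are $\sigma0$ and $\sigma1$. The empty string is the *top* position, and the other $n$ positions are *lower* positions.

A *cell* at $\sigma$ is a tuple

$$(\sigma,j,k,z),\qquad j\in[m],\quad k\in\mathbb Z_d,\quad z\in\mathbb Z_d^{\,g}.$$

The number $j$ is its *key*. At positive levels, the cell *assigns* the key $j$ to $\sigma0$ and the key $\varphi(j,k)$ to $\sigma1$.

Each lower cell has $gd+1$ *flags* of its own. One is called its *gate*, and the others are indexed by $(\nu,a)\in[g]\times\mathbb Z_d$. Each top cell has $fd$ *marks* of its own, indexed by $(\nu,a)\in[f]\times\mathbb Z_d$.

*Patterns and states.* For a lower position $\sigma$ and a key $j$, a *pattern* $\pi$ at $(\sigma,j)$ consists of

- an element $k\in\mathbb Z_d$;
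- a *tag* $y(\pi)=(y_1,\dots,y_g)\in\mathbb Z_d^{\,g}$;
- if $\sigma$ has positive level, a pattern $\pi_0$ at $(\sigma0,j)$ and a pattern $\pi_1$ at $(\sigma1,\varphi(j,k))$.

Its cell is

$${\rm cell}(\pi)=(\sigma,j,k,\ y(\pi_0)+y(\pi_1)), \tag{4}$$

where the last component is 0 at level 0. Its flag set $F(\pi)$ consists of the gate of this cell and its flags $(1,y_1),\dots,(g,y_g)$, together with $F(\pi_0)\cup F(\pi_1)$ at positive levels.

A *state* is a tuple $u=(j,k,\pi_0,\pi_1)$ formed in the same way at the top position, with any key $j$ and without a tag. Its cell is given by Eq. (4), and $F(u)=F(\pi_0)\cup F(\pi_1)$.

A pattern at $(\sigma,j)$ is specified by freely choosing $g+1$ elements of $\mathbb Z_d$ at $\sigma$ and at each of its descendants. Call these elements its *coordinates*. The set $F(\pi)$ has one flag for each coordinate, so there are exactly $d^{|F(\pi)|}$ patterns at $(\sigma,j)$. A state is specified by $j$, $k$, and the $f$ coordinates of $\pi_0$ and $\pi_1$. Thus

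$$|F(u)|=f,\qquad K=md^{f+1}. \tag{5}$$

List these $f$ coordinates as $a_1,\dots,a_f$ in a fixed order. Let $M(u)$ be the set of marks $(1,a_1),\dots,(f,a_f)$ of ${\rm cell}(u)$. The set $M(u)$ determines $u$.

*Tests.* Fix probabilities $p_0\ne p_1$ and $p_0'\ne p_1'$, with $0<p_0<1$.

- Each flag has $w$ tests. Under state $u$, their entries are $p_1$ if the flag is in $F(u)$, and $p_0$ otherwise.
- Each mark has $w'$ tests. Under state $u$, their entries are $p_1'$ if the mark is in $M(u)$, and $p_0'$ otherwise.

This completes the table. Let ${\rm P}_u$ be the distribution of all outcomes under $u$. Let ${\rm P}_*$ be the auxiliary product distribution in which every flag test has entry $p_0$ and every mark test has entry $p_0'$.

For a flag, let $\Lambda$ be the probability of its $w$ observed outcomes under $p_1$, divided by that under $p_0$. The flag is *raised* if $\Lambda\ge d$. Since $\Lambda$ has mean 1 under $p_0$,

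$$\Pr(\text{a flag with entries }p_0\text{ is raised})\le1/d. \tag{6}$$

A pattern or state is *live* if all flags in its flag set are raised. Let $L(\sigma,j)$ be the number of live patterns at $(\sigma,j)$. This number is controlled by an overlap count of the usual second-moment type.

**Lemma 2:** For every state $u$, lower position $\sigma$, and key $j$,

$$\sum_{\pi\text{ at }(\sigma,j)}d^{-|F(\pi)\setminus F(u)|}\le2^f. \tag{7}$$

**Proof:** The left side is the mean of $d^{|F(\pi)\cap F(u)|}$ for a uniformly random pattern $\pi$ at $(\sigma,j)$. A given flag of $F(u)$ can lie in $F(\pi)$ only if $\pi$ has the corresponding coordinate and that coordinate takes one prescribed value. Distinct flags of $F(u)$ correspond to distinct coordinates. Hence $\Pr(J\subseteq F(\pi))\le d^{-|J|}$ for every $J\subseteq F(u)$. The mean is therefore at most

$$\sum_{J\subseteq F(u)}d^{|J|}\Pr(J\subseteq F(\pi))\le2^f.\qquad\square$$

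### 3.2 A Fast Decision Tree

To *read* a cell means to execute all tests of its flags or marks. The following procedure keeps every outcome and reads no cell twice, so it defines a decision tree.

**Algorithm 1:**

1. At every position $\sigma$ of level 0, read all cells $(\sigma,j,k,0)$.
2. Process the other positions in increasing order of level. At $\sigma$, consider every $(j,k)$, every live pattern $\pi_0$ at $(\sigma0,j)$, and every live pattern $\pi_1$ at $(\sigma1,\varphi(j,k))$. Read the cell $(\sigma,j,k,y(\pi_0)+y(\pi_1))$.
3. Declare a mark that has been read to be *on* if its frequency of 1's is nearer to $p_1'$ than to $p_0'$. If the marks that are on form the set $M(u)$ for some $u$, answer $u$. Otherwise answer arbitrarily.

By induction on the level, the procedure knows all live patterns at a position after processing it. Thus step 2 is well defined. Call a mark *faulty* if its frequency of 1's is not strictly nearer to its true entry than to the other one of $p_0'$ and $p_1'$.

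**Lemma 3:** Algorithm 1 is correct whenever the true state is live and no mark is faulty. Its expected number of tests $W$ and the number $N$ of tests in the table satisfy

$$W\le r^{26}s,\qquad N\le r^{10g+26}s. \tag{8}$$

**Proof:** If the true state $u$ is live, then ${\rm cell}(u)$ is read. If also no mark is faulty, the marks that are on are exactly those of $M(u)$.

By Eq. (6) and Lemma 2, each $L(\sigma,j)$ has mean at most $2^f$ under ${\rm P}_u$. The variables $L(\sigma0,j)$ and $L(\sigma1,\varphi(j,k))$ depend on disjoint sets of tests, so they are independent. Hence the expected number of cells read at one position is at most $md\,4^f$.

Put $\bar w=\max(w,w')$. A cell has at most $fd\bar w$ tests, and there are $n+1\le f$ positions. Since $md^2=2r^{25}s$ and $2f^2\le4^f$, Eq. (3) gives

$$W\le2f^24^f\bar w\,r^{25}s\le r^{26}s.$$

Each position has $md^{g+1}$ cells. Therefore $N\le2f^2\bar w\,r^{10g+25}s\le r^{10g+26}s$. □

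### 3.3 Walks in a Small Diagram

**Definition:** A pattern at $(\sigma,j)$ is *clean* if it is live, $L(\sigma,j)\le r$, and, at positive levels, both $\pi_0$ and $\pi_1$ are clean. A state is *clean* if both of its patterns are clean.

A cell $(\sigma,j,k,z)$ of positive level is *ready* if $z=y(\pi_0)+y(\pi_1)$ for some clean patterns $\pi_0$ at $(\sigma0,j)$ and $\pi_1$ at $(\sigma1,\varphi(j,k))$. A cell of level 0 is *ready* if $z=0$. (end of definition)

Three facts follow directly.

- **(F1)** The cell of a clean pattern or state is ready.
- **(F2)** There are at most $r$ clean patterns at any $(\sigma,j)$. Hence there are at most $r^2$ ready cells with given $(\sigma,j,k)$, and at most $r^2$ clean states with given $(j,k)$.
- **(F3)** Readiness at $\sigma$ depends only on tests at proper descendants of $\sigma$. Cleanness of a pattern at $\sigma$ depends only on tests at $\sigma$ and its descendants.

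A walk *visits* a cell if it executes at least one test of that cell. Visited cells are counted without multiplicity. Put

$$R=r^9s,\qquad \tau_i=r^iR\quad(0\le i\le\ell),\qquad \tau=\tau_\ell=r^{10g-3}s. \tag{9}$$

The next lemma is the central step. It says that the time needed to collect ready cells grows by a factor $r$ at every level.

**Lemma 4:** Consider a diagram with at most $2^{s/2}$ nodes. Under ${\rm P}_*$, the following holds with probability at least $1-2n2^{-s/2}$. For every $i$, every position $\sigma$ of level $i$, and every node $v$, the walk of length $\tau_i$ from $v$ visits at most $R$ ready cells at $\sigma$.

**Proof:** Fix a node $v$ and a lower position $\sigma$ of level $i$, so that $i\le\ell-1$. Consider the walk of length $\tau_i$ from $v$. We define two bad events for the pair $(v,\sigma)$.

Condition on all outcomes at positions other than $\sigma$. By (F3), this fixes the ready cells at $\sigma$ and the clean patterns at the sibling of $\sigma$. Reveal all outcomes of a cell at $\sigma$ when the walk first visits it. The next cell to be revealed is always determined by what is already known. Hence, at every moment, the unrevealed cells are independent and have their original distribution.

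*First bad event.* Consider the first $R$ ready cells visited at $\sigma$, or all of them if there are fewer. The event is that at least $s$ of these have raised gates. By Eq. (6), the number of raised gates is stochastically dominated by a binomial variable of mean $R/d=s/r$. By Characteristic 2(a), the event has probability at most $2^{-s}$.

*Second bad event.* Condition further on everything revealed by the end of the walk. This fixes the walk. Call a pair $(j,y)$ of a key and a tag *requested* if the walk visits a cell at the parent of $\sigma$, with last component $z$ say, such that

- the cell assigns the key $j$ to $\sigma$, and
- $z-y$ is the tag of a clean pattern at the sibling of $\sigma$, with the key that the cell assigns to that sibling.

The requested pairs are fixed by the conditioning. By (F2), there are at most $r\tau_i$ of them.

Say that a lower cell *shows* $y$ if its gate and its flags $(1,y_1),\dots,(g,y_g)$ are raised. Call an unvisited ready cell at $\sigma$ *lucky* if, for some requested pair $(j,y)$, it has key $j$ and shows $y$. The second bad event is that at least $s$ cells are lucky.

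Under the conditioning, different cells are lucky independently. By (F2), at most $dr^2$ ready cells at $\sigma$ have a given key. An unvisited cell shows a given tag with probability at most $d^{-g-1}$. The expected number of lucky cells is therefore at most

$$r\tau_i\cdot dr^2\cdot d^{-g-1}=r^{i+12-10g}s\le s/r. \tag{10}$$

So the second bad event also has probability at most $2^{-s}$.

By a union bound over all $(v,\sigma)$, no bad event occurs with probability at least $1-2n2^{-s/2}$. Fix outcomes for which none occurs. We prove the assertion by induction on $i$, for all nodes simultaneously. For $i=0$ it holds because $\tau_0=R$.

Let $\sigma$ have level $i+1$, and first consider a walk of the shorter length $\tau_i$ from any node. For $b=0,1$, let $J_b$ be the set of keys of those ready cells at $\sigma b$ that are either visited with a raised gate or lucky. By the induction hypothesis, the walk visits at most $R$ ready cells at $\sigma b$. Since neither bad event occurs, $|J_b|\le2s$.

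Suppose that this walk visits a ready cell $(\sigma,j,k,z)$. Let $\pi_0$ and $\pi_1$ be clean patterns that witness its readiness. By (F1), ${\rm cell}(\pi_0)$ is ready. It has key $j$ and shows $y(\pi_0)$. Moreover, the pair $(j,y(\pi_0))$ is requested at $\sigma0$, because $z-y(\pi_0)=y(\pi_1)$. Hence ${\rm cell}(\pi_0)$ is either visited with a raised gate or lucky, and so $j\in J_0$. The same argument for $\pi_1$ gives $\varphi(j,k)\in J_1$.

By Lemma 1 and (F2), the number of ready cells that this walk visits at $\sigma$ is at most

$$6mr^2=12r^7s\le R/r. \tag{11}$$

A walk of length $\tau_{i+1}$ is a concatenation of $r$ walks of length $\tau_i$. It therefore visits at most $R$ ready cells at $\sigma$. □

It remains to pass from ${\rm P}_*$ to the actual distribution.

**Lemma 5:** Suppose that a flag with entries $p_1$ satisfies $d\le\Lambda\le\gamma d$ with probability at least $1-\xi$. Under the uniform prior, a diagram with at most $2^{s/2}$ nodes stops within $\tau$ tests and names the true state with probability at most

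$$f\xi+(4\gamma)^f/r. \tag{12}$$

**Proof:** Let $A_u$ be the event that the walk of length $\tau$ from the start node visits ${\rm cell}(u)$ or ends at a leaf labeled $u$. The probability in question is at most $K^{-1}\sum_u{\rm P}_u(A_u)$.

The event $A_u$ does not depend on the outcomes inside ${\rm cell}(u)$, since it has already occurred when the first of them is observed. On the remaining tests, ${\rm P}_u$ differs from ${\rm P}_*$ only at the flags of $F(u)$. Its density with respect to ${\rm P}_*$ is the product of their $f$ likelihood ratios. Except with ${\rm P}_u$-probability at most $f\xi$, all these ratios lie in $[d,\gamma d]$, and then $u$ is live. Hence

$${\rm P}_u(A_u)\le f\xi+(\gamma d)^f\,{\rm P}_*(A_u\text{ and }u\text{ is live}).$$

Let $Z$ be the number of live states $u$ for which $A_u$ occurs. By Eq. (5),

$$\frac1K\sum_u{\rm P}_u(A_u)\le f\xi+\gamma^f\,\frac{{\rm E}_*Z}{md}. \tag{13}$$

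First consider the live states that are not clean. For such a state $u$, one of the $n$ pairs $(\sigma,j)$ occupied by its patterns has $L(\sigma,j)>r$. For each of these pairs, Markov's inequality, Eq. (6) and Lemma 2 give

$${\rm P}_*(u\text{ is live and }L(\sigma,j)>r)\le\frac1r\sum_{\pi\text{ at }(\sigma,j)}d^{-|F(u)\cup F(\pi)|}\le\frac{2^f}{r\,d^f}.$$

Summing over pairs and states, the expected number of live states that are not clean is at most $md\,n2^f/r$.

Next consider the clean states. When the conclusion of Lemma 4 holds, the walk visits at most $R$ ready top cells. By (F1) and (F2), it visits the cells of at most $r^2R$ clean states. The label of a leaf accounts for at most one more. When the conclusion fails, there are still at most $md\,r^2$ clean states in all. Since $md=2r^{15}s$,

$$\frac{{\rm E}_*Z}{md}\le\frac{n2^f}{r}+\frac{r^{11}s+1}{2r^{15}s}+2nr^22^{-s/2}\le\frac{n2^f+1+2n}{r}\le\frac{4^f}{r}. \tag{14}$$

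The middle step uses $s\ge r$ and $r^3\le2^{r/2}$, which holds for $r\ge30$. Equations (13) and (14) prove the lemma. □

## 4. Storage Bounds

### 4.1 Approximation Ratio and Storage

**Theorem 1:** For every $\delta>0$ there is a constant $c$ with the following property. Let $\alpha\ge1$ and $\rho\ge c\alpha^{1+\delta}$. Under Assumptions 1 and 2, there is a table with a uniform prior, entries in $\{0,\frac12,1\}$, and

$$N\le c\rho\alpha^\delta,\qquad K\le c\rho\alpha^c,$$

such that, for the Hamming loss,

(a) $C_{\rm opt}\le\rho/(4\alpha)$;

(b) every diagram with at most $2^{\rho/(c\alpha^{1+\delta})}$ nodes has cost at least $\rho/2$.

In particular, every $\alpha$-approximate diagram has more than $2^{\rho/(c\alpha^{1+\delta})}$ nodes.

**Proof:** Choose $g$ so that $\beta=10g-29$ is at least $29/\delta$. This fixes $f$. Let $r\ge2$ be the least power of 2 satisfying

$$r\ge16^f\cdot10\log r\quad\text{and}\quad r^\beta\ge8\alpha.$$

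Then $r=O(\alpha^{1/\beta})$, where implied constants in this proof depend only on $\delta$. Consequently,

$$r^{29}=O(\alpha^\delta),\qquad r^{10g-2}=r^{\beta+27}=O(\alpha^{1+\delta}). \tag{15}$$

Put $s=\lceil\rho/r^{10g-3}\rceil$. For sufficiently large $c$, Eq. (15) and the hypothesis on $\rho$ give

$$s\ge r,\qquad \rho\le\tau\le2\rho,\qquad s/2\ge\rho/(c\alpha^{1+\delta}). \tag{16}$$

Use the table of Sect. 3 with

$$p_0=\tfrac12,\quad p_1=1,\quad w=\log d,\qquad p_0'=0,\quad p_1'=1,\quad w'=1.$$

Equation (3) holds. A flag has $\Lambda=d$ if all its outcomes are 1, and $\Lambda=0$ otherwise. Thus the true state is always live, and no mark is faulty. By Lemma 3, Algorithm 1 makes no errors, and

$$C_{\rm opt}\le r^{26}s=\tau/r^\beta\le\rho/(4\alpha).$$

This proves (a).

By Eq. (16), a diagram as in (b) has at most $2^{s/2}$ nodes. Lemma 5 applies with $\xi=0$ and $\gamma=1$. With probability at least $1-4^f/r\ge1/2$, the diagram either errs or executes more than $\tau\ge\rho$ tests. In both cases the cost incurred is at least $\rho$. This proves (b).

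Finally, Eqs. (5), (8), (15) and (16) give

$$N\le r^{29}\tau=O(\rho\alpha^\delta),\qquad K=2r^{15+10f}s=O(\rho\alpha^{(15+10f)/\beta}).$$

Enlarging $c$ completes the proof. □

Characteristic 1 shows that the exponent in Theorem 1 is optimal within a factor $O(\alpha^\delta)$ for $\alpha\ge2$. The two ends of the range of $\alpha$ give the following.

**Corollary 1:** Under Assumptions 1 and 2, with the Hamming loss, the following hold for all sufficiently large $\rho$.

(a) For fixed $\varepsilon>0$, there is a table with $K,N=O(\rho)$ for which every $(1+\varepsilon)$-approximate diagram has $2^{\Omega(\rho)}$ nodes.

(b) For fixed $0<\delta<1$, there is a table of size polynomial in $\rho$ for which every $\rho^{1-\delta}$-approximate diagram has $2^{\Omega(\rho^{\delta^2})}$ nodes.

**Proof:** For (a), take $\alpha=1+\varepsilon$ and $\delta=1$ in Theorem 1. For (b), take $\alpha=\rho^{1-\delta}$, so that $\alpha^{1+\delta}=\rho^{1-\delta^2}$. □

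An algorithm needs time at least equal to the size of its output. Hence no algorithm that writes out a tree or a diagram can guarantee the ratio $1+\varepsilon$, or even $\rho^{1-\delta}$, in time polynomial in the table size and $\rho$. This answers the question of Ref. (2).

### 4.2 Tables with a Fixed Noise Level

Theorem 1 uses one-sided noise and some noiseless tests. The next theorem needs only two distinct entries, at least one of which lies strictly between 0 and 1. For example, $p_0=0.01$ and $p_1=0.99$ describe a deterministic table whose outcomes are each reversed with probability 0.01.

**Theorem 2:** Fix $0<p_0<1$, a probability $p_1\ne p_0$, and $0<\delta<1$. There is a constant $c$ with the following property. Let $T$ be a sufficiently large integer, and let $\kappa$ be an integer with $2\le\kappa\le(\log\log T)/c$. Under Assumptions 1 and 2, there is a table with a uniform prior, entries in $\{p_0,p_1\}$, and

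$$N\le T^\kappa,\qquad K\le T^{2^{c\kappa}},$$

such that

(a) a tree of height at most $T$ names the true state with probability $1-o(1)$;

(b) every diagram with at most $2^{T^{1-\delta}}$ nodes stops within $T^{\kappa-\delta}$ tests and names the true state with probability $o(1)$.

The terms $o(1)$ tend to zero as $T\to\infty$, uniformly in $\kappa$ and in the diagram.

**Proof:** Put

$$g_0=\lceil4/\delta\rceil,\quad c=55g_0,\quad g=(\kappa-1)g_0,\quad r=\lfloor T^{1/(10g_0)}\rfloor,\quad s=\lfloor T/r^{27}\rfloor.$$

Then $r^{40}\le T^\delta$ and $s\ge r$. Since $g=O(\log\log T)$, we have $T^{\kappa-1}/2\le r^{10g}\le T^{\kappa-1}$ for large $T$. It follows that

$$\frac s2\ge\frac{T}{4r^{27}}\ge T^{1-\delta},\qquad \tau\ge\frac{T^\kappa}{4r^{30}}\ge T^{\kappa-\delta}. \tag{17}$$

Let $\lambda=\ln d$, which is of order $\log T$. By Eq. (2), for large $T$,

$$f+1\le2^{11g}\le(\log T)^{1/5}\le\lambda^{1/4}. \tag{18}$$

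Let

$$I=p_1\ln\frac{p_1}{p_0}+(1-p_1)\ln\frac{1-p_1}{1-p_0},$$

with $0\ln0=0$. This number is positive and finite. Use the table of Sect. 3 with $p_0'=p_0$, $p_1'=p_1$, and

$$w=\left\lceil\frac{\lambda+\lambda^{2/3}}{I}\right\rceil,\qquad w'=\left\lceil\frac{2(\kappa+1)\ln T}{(p_1-p_0)^2}\right\rceil.$$

By Eq. (18), $16^f\max(w,w')=r^{o(1)}$, so Eq. (3) holds. Equations (8) and (5) give $N\le T^\kappa$ and $K\le T^{f+1}\le T^{2^{c\kappa}}$.

For a flag with entries $p_1$, the variable $\ln\Lambda$ is a sum of $w$ independent bounded variables of mean $I$. Its variance is $O(\lambda)$. By Chebyshev's inequality, it lies in $[\lambda,\lambda+3\lambda^{2/3}]$ except with probability $\xi=O(\lambda^{-1/3})$. Thus Lemma 5 applies with $\gamma=\exp(3\lambda^{2/3})$. By Eq. (18),

$$f\xi=O(\lambda^{-1/12}),\qquad (4\gamma)^f=\exp(O(\lambda^{11/12}))=r^{o(1)}.$$

The bound in Eq. (12) is therefore $o(1)$. Together with Eq. (17), this proves (b).

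For (a), cut the tree of Algorithm 1 at depth $T$. By Eq. (8) and Markov's inequality, the cut takes effect with probability at most $r^{26}s/T\le1/r$. The true state fails to be live with probability at most $f\xi$. By Characteristic 2(b), each of the at most $T^\kappa$ marks is faulty with probability at most $T^{-\kappa-1}$. By Lemma 3, the error probability is at most $1/r+f\xi+1/T=o(1)$. □

For fixed $\kappa$, the table has size polynomial in $T$. For the largest permitted $\kappa$, it has size $T^{O(\log T)}$, and the gap is between $T$ and $T^{\Omega(\log\log T)}$ tests.

The result can also be expressed in terms of working memory. Consider a randomized procedure that keeps $S$ bits between steps. In each step it either stops with an answer, or chooses a test, observes the outcome, and rewrites its memory. It has free access to the table and unlimited computing power within a step.

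**Corollary 2:** Theorem 2 remains true if the diagrams in (b) are replaced by such procedures with $S\le T^{1-\delta}$.

**Proof:** Apply Theorem 2 with $\delta/2$ in place of $\delta$. Stop the procedure after $\lfloor T^{\kappa-\delta}\rfloor$ tests, and fix its random choices. The pairs consisting of a step number and a memory content form a diagram. For large $T$, it has at most $(T^\kappa+1)2^S\le2^{T^{1-\delta/2}}$ nodes. Apply (b) to this diagram, and average over the random choices. □

In contrast, $O(T)$ bits suffice to follow the tree in (a). For fixed $\kappa$, the answer itself has only $O(\log T)$ bits.

## 5. Conditions for Compact Diagrams

Theorem 2 involves noise, persistence of the outcomes, and a limit on the number of tests. The following elementary observations show that each of these is needed. They use standard arguments and are included to delimit the result.

**Characteristic 3:** If all entries are 0 or 1, some optimal tree has at most $2K-1$ nodes.

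**Proof:** In an optimal tree, delete the branches reached by no state, and bypass every node left with one child. The cost does not increase. Each state reaches one leaf, so at most $K$ leaves remain. □

The next observation uses the familiar method of repeating a noisy test[24].

**Characteristic 4:** Suppose that, in place of Assumption 2, every execution gives a fresh independent outcome. Let all entries lie in $\{p_0,p_1\}$, with $p_0\ne p_1$, and put $w=\lceil2\ln(K+\rho)/(p_1-p_0)^2\rceil$. Then there is a $2w$-approximate diagram with $O(Kw^2)$ nodes.

**Proof:** Form a deterministic table by replacing $p_0$ with 0 and $p_1$ with 1. Let $C_0=W_0+\rho D_0$ be the cost of its optimal tree from Characteristic 3. Any tree for the noisy table can be simulated on the deterministic table by generating the noise with private coins. Fixing the best coins shows that $C_0\le C_{\rm opt}$.

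Replace each internal node of the deterministic tree by a counter with $O(w^2)$ nodes. The counter executes the test $w$ times and branches according to the nearer of $p_0$ and $p_1$. By Characteristic 2(b), it errs with probability at most $1/(K+\rho)$. The diagram therefore leaves the correct path with probability at most $W_0/(K+\rho)$, and it then incurs cost at most $wK+\rho$. Its total cost is at most $wW_0+\rho D_0+wW_0\le2wC_0$. □

The algorithm of Ref. (2) works with or without Assumption 2. For storage, Theorem 2 and Characteristic 4 show that the two cases are very different.

**Characteristic 5:** Under Assumptions 1 and 2, suppose that every nonzero $Q(u)$ and $P_t(x|u)$ is at least $2^{-B}$, and let $0<\varepsilon\le1$. There is a diagram of size polynomial in $K$, $N$, $B$ and $1/\varepsilon$ whose error probability is at most $1+\varepsilon$ times the least error attainable with all $N$ tests.

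**Proof:** Round the natural logarithm of each nonzero probability to the nearest multiple of $\varepsilon/(2N+2)$, and put $\ln0=-\infty$. For each state in turn, execute all tests and add the rounded logarithms of its prior and its likelihoods. Answer with the state of highest score. A node needs to record only the current state, test and partial score, together with the best state and score so far. Thus the size is polynomial.

Each finite score is within $\varepsilon/4$ of the logarithm of the joint probability. Suppose that, for an outcome vector $\mathbf x$, the chosen state $u'$ differs from the choice of the optimal rule. The added error is at most $(e^{\varepsilon/2}-1)\Pr(u',\mathbf x)\le\varepsilon\Pr(u',\mathbf x)$. The term $\Pr(u',\mathbf x)$ is part of the error of the optimal rule. Summing over $\mathbf x$ completes the proof. □

Hence the tables of Theorem 2 admit accurate diagrams that are small, and accurate diagrams that are fast. Theorem 2 excludes only diagrams that are both.

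## 6. Conclusion

For binary, conditionally independent tests with persistent outcomes, this paper has nearly determined the worst-case storage needed for a given approximation ratio. When $\alpha\ge2$ and $\rho\ge c\alpha^{1+\delta}$, a truncated tree attains the ratio $\alpha$ with $2^{O(\rho/\alpha)}$ nodes. On some tables of size polynomial in $\rho$, every diagram needs more than $2^{\rho/(c\alpha^{1+\delta})}$ nodes. An exponential dependence on $\rho$ is therefore unavoidable in Ohta's design problem, even if nodes are shared and tests are repeated. At every fixed noise level, the same construction gives an arbitrarily large polynomial gap between testing with ample memory and testing with somewhat less.

The tables are specially constructed, and the constants are large. The results make no claim about typical tables. They also do not restrict programs that keep all past outcomes and compute the next test during operation.

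In Theorem 2, the exponent of the number of states grows exponentially with $\kappa$. It remains open whether the same gap can be obtained with $T^{O(\kappa)}$ states.
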